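# Square-Root-Logarithmic Pruning is All You Need

Claude

*Autonomous unpublished manuscript*

## Abstract

A large enough random ReLU network can be pruned, without any training, into an $\varepsilon$-approximation of any network of width $n$ and depth $\ell$ whose layers have spectral norm at most 1. At depth $O(\ell)$, the best known bound on the width of the random network is $O(n\log(n\ell/\varepsilon))$. We show that the logarithm can be replaced by its square root, and that $n$ can be removed from it. For every depth $L\ge4\ell$, with $n\ge\log L$ and fixed confidence, a network with uniformly distributed weights and width
$$O\Big(n\sqrt{1+\tfrac{\ell}{L}\log\tfrac{\ell}{\varepsilon}}\Big)$$
is sufficient. In particular, the overparameterization factor does not grow with the width of the target. We also prove a lower bound for deep targets. It shows that this width is optimal up to a constant factor, at every such depth, when $\varepsilon\le(100\ell)^{-3}$.

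## 1 Introduction

Frankle and Carbin (2019) found that large networks contain small subnetworks that train well on their own. Ramanujan et al. (2019) then found subnetworks that are accurate at initialization. Malach et al. (2020) proved that these untrained "winning tickets" exist: every target of width $n$ and depth $\ell$ is close to a subnetwork of a random network of depth $2\ell$ and polynomial width.

Orseau, Hutter and Rivasplata (2020) lowered the width to $O(n^2\log(n\ell/\varepsilon))$ by writing each target weight as a sum of hyperbolically distributed weights. Concurrently, Pensia et al. (2020) obtained $O(n\log(n\ell/\varepsilon))$ for uniform weights, using a theorem of Lueker (1998) on random subset sums. To our knowledge this remains the best bound at depth $O(\ell)$.

That bound is often called optimal, because Pensia et al. also proved that $\Omega(n^2\log(1/\varepsilon))$ weights are necessary. However, three gaps remain.

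- The lower bound counts weights. With two or more hidden layers, it only forces the width to grow like $n\sqrt{\log(1/\varepsilon)}$.
- The upper bound has a factor $\log n$ that the lower bound lacks.
- The lower bound does not grow with $\ell$.

We address all three. The table compares sufficient widths, up to constants, for fixed confidence and $n\ge\log L$.

| | depth $L$ | width |
|---|---|---|
| Orseau et al. (2020) | $2\ell$ | $n^2\log(n\ell/\varepsilon)$ |
| Pensia et al. (2020) | $2\ell$ | $n\log(n\ell/\varepsilon)$ |
| Burkholz (2022) | $\ell+1$ | $n\log(n\ell/\varepsilon)$ |
| Burkholz et al. (2022) | $\ge2\ell$ | $n\,(1+\frac{\ell}{L}\log(nL/\varepsilon))$ |
| **Theorem 3(a)** | $\ge3\ell$ | $n\sqrt{1+\frac{\ell}{L}\log(n\ell/\varepsilon)}$ |
| **Theorem 3(b)** | $\ge4\ell$ | $n\sqrt{1+\frac{\ell}{L}\log(\ell/\varepsilon)}$ |

At depth $4\ell$, our network has $O(\sqrt{\log(\ell/\varepsilon)})$ neurons per target neuron and $O(\log(\ell/\varepsilon))$ weights per target weight. Both ratios were previously $O(\log(n\ell/\varepsilon))$. The price is a constant factor in depth, which cannot be avoided altogether (Remark 8). Our absolute constants are large and we have not optimized them.

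**Organization.** Sections 2 and 3 fix the notation and the problem. Section 4 reduces the problem to a single layer, and Section 5 describes the construction. Section 6 contains the upper and lower bounds, and Section 7 the main technical lemma. Auxiliary results are in Appendix A.

## 2 Notation and definitions

Let $\sigma(x)=\max\{0,x\}$, applied coordinatewise, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The constants $C,C_0,C_1,\dots$ and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

A *target network* with matrices $W_1,\dots,W_\ell\in\mathbb R^{n\times n}$ computes $F=F_\ell$, where $F_0(x)=x$ and $F_i(x)=\sigma(W_iF_{i-1}(x))$. The class $\mathcal F(\ell,n)$ consists of the targets with $\|W_i\|\le1$ for all $i$. Narrower layers are covered by padding with zeros. Corollary 5 removes the norm constraint.

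The *large network* $G$ is a fully connected ReLU network without biases. It has $n$ inputs, $n$ outputs and $L$ layers, and each of its $L-1$ hidden layers has $M$ neurons. Its $N_G$ weights are independent and uniform on $[-1,1]$. A *pruned network* $\hat G$ is obtained by setting some of these weights to 0. All results and proofs also hold if the last ReLU is omitted from both $F$ and $G$.

For $x\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$, put
$$\tilde x=(\sigma(x),\sigma(-x))\in\mathbb R^{2n},\qquad \tilde W=[\,W,\,-W\,].$$
Then $\tilde x\ge0$, $\|\tilde x\|=\|x\|$ and $\tilde W\tilde x=Wx$. A network with $n$ inputs and $p$ outputs *realizes* $V\in\mathbb R^{p\times2n}$ if it can be pruned so that its last layer, before the activation, equals $V\tilde x$ for all $x\in\mathbb R^n$.

A set $S\subset\mathbb R$ is *$\eta$-dense* if every point of $[-1,1]$ is within $\eta$ of a point of $S$. We use the Chernoff bound in the form $P(X\le\mu/2)\le e^{-\mu/8}$, where $X$ is a sum of independent indicators with mean at least $\mu$.

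## 3 Objective

**Objective.** Call $G$ *$\varepsilon$-universal* if for every $F\in\mathcal F(\ell,n)$ there is a pruned network $\hat G$ with
$$\sup_{\|x\|\le1}\|F(x)-\hat G(x)\|\le\varepsilon .$$
We want $G$ to be $\varepsilon$-universal with probability at least $1-\delta$. One draw of the weights must therefore serve all targets.

**Question.** For a given depth $L$, what is the smallest width $M$ that achieves this?

The target class, the weight distribution and the error criterion are those of Pensia et al. (2020). As in earlier work, the pruning may depend on $F$ in an arbitrary way.

## 4 Approximation Propagation

We cut the $L$ layers of $G$ into $\ell$ consecutive *blocks*, each with $\lfloor L/\ell\rfloor$ or $\lceil L/\ell\rceil$ layers. At the end of each block we keep only the first $n$ neurons. Block $i$ will simulate layer $i$ of the target. The following variant of Lemma 1 of Orseau et al. (2020) asks for accuracy in spectral norm only.

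**Lemma 1 (Approximation propagation).** Let $F$ have arbitrary matrices $W_i$, and let $s_i=\max\{1,\|W_i\|\}$ and $0<\varepsilon\le1$. Suppose that each block $i$ realizes a matrix $V_i$ with $\|V_i-\tilde W_i\|\le\varepsilon/(2\ell)$. Then the corresponding pruned network satisfies
$$\|F(x)-\hat G(x)\|\le\varepsilon\|x\|\prod_{i=1}^\ell s_i\qquad\text{for all }x.$$

*Proof.* Let $\theta=\varepsilon/(2\ell)$ and $R_i=\|x\|s_1\cdots s_i$, so that $\|F_i(x)\|\le R_i$. Let $e_i$ be the distance between $F_i(x)$ and the output of block $i$, with $e_0=0$. The input of block $i$ has norm at most $R_{i-1}+e_{i-1}$, and $\sigma$ is 1-Lipschitz, so
$$e_i\le s_ie_{i-1}+\theta(R_{i-1}+e_{i-1}).$$
Hence $e_i+R_i\le(1+\theta)s_i(e_{i-1}+R_{i-1})$, and $e_\ell\le((1+\theta)^\ell-1)R_\ell\le\varepsilon R_\ell$. ∎

**Example 2.** Approximating every entry of $\tilde W_i$ within $\eta$ guarantees a spectral error of at most $\sqrt2\,n\eta$. To apply Lemma 1 this way, $\eta$ must be of order $\varepsilon/(n\ell)$, which takes about $\log(n\ell/\varepsilon)$ mask bits per entry. This is one source of the $\log n$ in earlier bounds. The other is a union bound over the entries.

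## 5 Construction of the Pruned Network and Main Ideas

Pensia et al. make $k$ scaled copies of each input of a layer and connect a subset of them to each output. A target weight is then controlled by $O(k)$ mask bits, so $k$ must be logarithmic. We change this construction in three ways.

**Sources and sinks.** We keep $k$ copies of each input, called *sources*. In the next layer, each output also gets $O(k)$ private neurons, called *sinks*, which it sums. A target weight is now controlled by the order of $k^2$ connections between the sources of its input and the sinks of its output. This is where the square root comes from. We keep only positive connections into the sinks, so their ReLUs act as the identity. Signs are supplied when the sinks are summed.

**Two ladders.** If the block has $d>3$ layers, we carry the sources forward and the sinks backward through it. Every pair of consecutive hidden layers then supplies $k^2$ new connections, for a total of $(d-2)k^2$. A signal would decay along a single path, because all weights are at most 1. We therefore attach each neuron to two neurons of the adjacent layer, which keeps all gains in $[1/2,1]$.

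**Flattening and unbiased rounding.** To remove $\log n$, we leave a random $n\times p$ matrix $B$, with $p=O(n)$, unpruned at the end of the block. We then write $\tilde W=BY$, where all entries of $Y$ lie in $[0,O(1/p)]$. This is a one-sided version of Kashin's representation (Kashin, 1977; Lyubarskii and Vershynin, 2010).

We round the entries of $Y$ independently and without bias, at resolution $O(\eta/p)$. The spectral error in $BY$ is then $O(\eta)$, so $O(\log(1/\eta))$ bits per entry are enough. The representation is also redundant, so $Y$ can be made to vanish on the entries whose subset sums are poor. This removes the union bound over entries.

## 6 Theoretical Results

**Theorem 3 (Square-root sampling bound).** There is a constant $C$ such that the following holds for all $n,\ell\ge1$ and $\varepsilon,\delta\in(0,1/2]$. The network $G$ is $\varepsilon$-universal with probability at least $1-\delta$ if either

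$$\text{(a)}\qquad L\ge3\ell\quad\text{and}\quad M\ge C\left(n\sqrt{1+\frac\ell L\ln\frac{n\ell}{\varepsilon\delta}}+\ln\frac L\delta\right),$$

or

$$\text{(b)}\qquad L\ge4\ell\quad\text{and}\quad M\ge C\left(n\sqrt{1+\frac\ell L\ln\frac{\ell}{\varepsilon\delta}}+\ln\frac L\delta\right).$$

*Proof.* Fix a block and let $d$ be its number of layers, so that $L/(2\ell)\le d\le2L/\ell$. By Lemma 1 and a union bound over the blocks, it suffices to show that, with probability at least $1-\delta/\ell$,
$$\text{for every $W$ with $\|W\|\le1$, the block realizes some $V$ with }\|V-\tilde W\|\le\frac{\varepsilon}{2\ell}.\tag{1}$$
We apply Lemma 9 of Section 7 with
$$\beta=\frac{\delta}{2\ell},\qquad k=2+\left\lceil\sqrt{8C_1\frac\ell L\ln\frac1\eta}\,\right\rceil,$$
where $C_1$ is the constant of that lemma and $\eta$ is chosen below.

**Step 1. Entrywise approximation, and proof of (a).** Apply Lemma 9 to the whole block, with $p=n$, $a=1$ and $\eta=\varepsilon\delta/(4\ell n^2)$. Its first condition holds because $d-2\ge d/3\ge L/(6\ell)$. Its second condition asks for a width $O(nk+\ln(L/\delta))$, which (a) provides when $C$ is large enough.

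Except with probability $\beta+2n^2\eta\le\delta/\ell$, the event $E$ of the lemma holds and all $2n^2$ sets $S_{uj}$ are $\eta$-dense. In that case, for every $W$ with entries in $[-1,1]$, the block realizes a matrix $V$ that is entrywise within $\eta$ of $\tilde W$. Then $\|V-\tilde W\|\le\sqrt2\,n\eta\le\varepsilon/(2\ell)$. This proves (1), and hence (a).

**Step 2. Reduction of (b) to wide targets.** Suppose that $n<\ln^2(L/\delta)$. Then $\ln n\le\ln(L/\delta)=\ln(L/\ell)+\ln(\ell/\delta)$, so
$$\frac\ell L\ln\frac{n\ell}{\varepsilon\delta}\le1+2\,\frac\ell L\ln\frac\ell{\varepsilon\delta}.$$
Thus (b) follows from (a) after increasing $C$. From now on, assume that $L\ge4\ell$ and $n\ge\ln^2(L/\delta)$.

**Step 3. The good event.** Let $p=C_2n$, where $C_2\ge800$ is the integer of Lemma A.5. Put
$$a=\sqrt{800/p},\qquad\eta=\frac{\varepsilon}{3\cdot10^5\,\ell}.$$
Keep only the first $p$ neurons in layer $d-1$ of the block. Let $B\in\mathbb R^{n\times p}$ be the matrix of weights from these neurons to the outputs of the block.

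Apply Lemma 9 to the first $d-1$ layers. Its first condition holds because $d-3\ge d/4\ge L/(8\ell)$. Its second condition asks for a width
$$O\big(nk+\sqrt n\,(k+\ln n+\ln(L/\delta))\big)=O(nk),$$
which (b) provides.

For $j\in[2n]$, let $T_j=\{u\in[p]:S_{uj}\text{ is $\eta$-dense}\}$. Given the skeleton, on the event $E$, each $u$ belongs to $T_j$ independently with probability at least $3/4$. By Hoeffding's inequality, $|T_j|\ge p/2$ except with probability $e^{-p/8}$.

The sets $T_j$ depend only on the first $d-1$ layers, so they are independent of $B$. We may therefore condition on those layers and apply Lemma A.5 to each $T_j$. Altogether, except with probability
$$\beta+2n\big(e^{-p/8}+e^{-p/200}\big)\le\frac\delta{2\ell}+4ne^{-4n}\le\frac\delta{2\ell}+\frac{e^{-n}}2\le\frac\delta\ell,$$
the following all hold:

- the event $E$ of Lemma 9;
- $\|B\|\le9\sqrt p$;
- for each $j$, every vector of norm at most 1 equals $Bv$ for some $v\in[0,400/p]^p$ supported on $T_j$.

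None of these events involves the target. Fix weights for which they hold.

**Step 4. Flattening and rounding.** Let $\|W\|\le1$. Each column of $\tilde W$ has norm at most 1, and $400/p=a^2/2$. Hence
$$\tilde W=a^2BZ,\qquad Z\in[0,1/2]^{p\times2n},\qquad Z_{uj}=0\ \text{ for }u\notin T_j .$$
For $u\in T_j$, apply $\eta$-density at the points $Z_{uj}\pm\eta$. This gives $z^-,z^+\in S_{uj}$ with
$$Z_{uj}-2\eta\le z^-\le Z_{uj}\le z^+\le Z_{uj}+2\eta .$$
If $z^-<0$, replace it by $0\in S_{uj}$, which preserves these inequalities. Draw $\hat Z_{uj}\in\{z^-,z^+\}$ with mean $Z_{uj}$, independently for all entries. For $u\notin T_j$, put $\hat Z_{uj}=0\in S_{uj}$.

The entries of $\hat Z-Z$ are independent, centered and bounded by $2\eta$. By Lemma A.1, some outcome satisfies $\|\hat Z-Z\|\le18\eta\sqrt p$. Fix such an outcome.

By Lemma 9(i), the first $d-1$ layers realize $a^2\hat Z$. Since $\hat Z\ge0$ and $\tilde x\ge0$, the ReLU of layer $d-1$ leaves $a^2\hat Z\tilde x$ unchanged. Keeping all of $B$, the block therefore realizes $V=a^2B\hat Z$, and
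$$\|V-\tilde W\|\le\frac{800}p\cdot9\sqrt p\cdot18\eta\sqrt p=129600\,\eta\le\frac\varepsilon{2\ell}.$$
This proves (1), and hence (b). ∎

**Remark 4.** When $n\ge\ln^2(L/\delta)$, Steps 3 and 4 show that $\delta$ can be dropped from the width in (b). At depth $4\ell$, width $O(n\sqrt{\ln(\ell/\varepsilon)})$ thus succeeds with probability at least $1-8\ell e^{-\sqrt n}$. For fixed $\ell$ and $\varepsilon$, this is a constant factor of overparameterization, however wide the target is.

Orseau et al. (2020) also treat targets with large weights or large spectral norms. The square root survives in that setting.

**Corollary 5 (General norms).** Consider the targets with weights in $[-w_{\max},w_{\max}]$ and $\|W_i\|\le\lambda_i$, on inputs $\|x\|\le R$. Put
$$\Gamma=\max\Big\{1,\ R\prod_{i=1}^\ell\max\{w_{\max},\lambda_i\}\Big\}.$$
Sample the weights of $G$ uniformly from $[-q,q]$, where $q=w_{\max}^{\ell/L}$. If condition (a) holds with $\varepsilon/\Gamma$ in place of $\varepsilon$, then with probability at least $1-\delta$ every such target is approximated within $\varepsilon$ by a pruned network.

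*Proof.* Divide the weights of $F$ by $w_{\max}$ and those of $G$ by $q$. By homogeneity, this divides $F$ and every $\hat G$ by $w_{\max}^\ell$. Step 1 above only requires target entries in $[-1,1]$. Combine it with Lemma 1 at accuracy $\varepsilon/\Gamma$, and scale back. ∎

One may always take $\lambda_i=nw_{\max}$. For $w_{\max}=R=1$, $L=3\ell$, $n\ge2$ and fixed $\delta$, the width is then $O(n\sqrt{\ell\ln n+\ln(1/\varepsilon)})$. Theorem 3 of Orseau et al. gives $O(n^2(\ell\ln n+\ln(1/\varepsilon)))$ for these targets, at depth $2\ell$.

We now turn to necessity. The next theorem follows the counting strategy of Pensia et al. (2020) and gains a factor $\ell$. They left the extension to deep targets open.

**Theorem 6 (Lower bound for deep targets).** Let $n\ge4$ and $\varepsilon\le(100\ell)^{-3}$. Let $G$ be a ReLU network without biases, of any fixed depth and widths, whose weights have any joint distribution. Suppose that each $F\in\mathcal F(\ell,n)$ is, with probability at least $1/2$, within $\varepsilon$ of a pruned network on the unit ball. Then the first layer of $G$ has at least $n$ neurons, and
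$$N_G\ge\frac{\ell n^2}{108}\log_2\frac1\varepsilon .$$

*Proof.* If the first layer has fewer than $n$ neurons, then every $\hat G$ vanishes at $x$ and $-x$ for some unit vector $x$. The target with all $W_i=I$ has norm at least $1/\sqrt2$ at one of these points. This proves the first claim.

**Step 1. A family of targets.** Let $m=\lfloor(n-1)/3\rfloor\ge n/6$, and let $v=(1,\dots,1)/\sqrt m\in\mathbb R^m$. We use $3m+1$ coordinates $(\tau,x,h,y)\in\mathbb R\times(\mathbb R^m)^3$ and set the others to zero.

Let $P=(P_0,\dots,P_{\ell-1})$ be a sequence of $m\times m$ matrices of norm at most $1/2$. Put $P_{-1}=0$ and $D_i=P_i-P_{i-1}$, so that $\|D_i\|\le1$. For $i\in[\ell]$, define
$$A_i(\tau,x,h,y)=\Big(\tau,\ \ x,\ \ \ell^{-1/2}\big(x-\tfrac i\ell\tau v\big),\ \ y+\ell^{-1/2}D_{i-1}h\Big).$$
The first three components have total squared norm at most $(1+2/\ell)(\tau^2+\|x\|^2)$. By Cauchy–Schwarz, the last has squared norm at most $(1+1/\ell)(\|h\|^2+\|y\|^2)$. So the matrices $W_i=(1+2/\ell)^{-1/2}A_i$ define a target $F_P\in\mathcal F(\ell,n)$. By homogeneity, $F_P$ is $\kappa$ times the network with matrices $A_i$, where $\kappa=(1+2/\ell)^{-\ell/2}\ge1/e$.

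**Step 2. Separation.** We claim that for any two sequences $P,P'$ and any $t\in\{0,\dots,\ell-1\}$,
$$\sup_{\|z\|\le1}\|F_P(z)-F_{P'}(z)\|\ge\frac{\|P_t-P'_t\|_F}{17\,\ell^2\sqrt m}.\tag{2}$$
For $\xi\in\{0,1\}^m$, let $x=(tv+\xi/\sqrt m)/\ell$. Then $x\ge0$ and $\|x\|\le1$. For $0\le i<\ell$, put
$$r_i=\ell^{-1}D_i\,\sigma\big(x-\tfrac i\ell v\big),$$
and define $r_i'$ in the same way from $P'$. Let $y=\sum_i(|r_i|+|r'_i|)$, with coordinatewise absolute values. Then $\|y\|\le2$, so the input $z_\xi=(1,x,\ell^{-1/2}x,y)$ has norm at most 3.

Run the network with matrices $A_i$ on $z_\xi$. The first two components never change. After $i$ layers, the third is $\ell^{-1/2}\sigma(x-\frac i\ell v)$. The fourth is $y+r_0+\dots+r_{i-1}$, because the choice of $y$ keeps all these partial sums nonnegative. The same holds for $P'$.

The vector $x-\frac i\ell v$ is nonnegative for $i\le t$ and nonpositive for $i>t$. So the fourth component of $F_P(z_\xi)-F_{P'}(z_\xi)$ is
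$$\Delta(\xi)=\frac\kappa\ell\sum_{i=0}^t(D_i-D_i')\big(x-\tfrac i\ell v\big).$$
Writing $\mathbf 1$ for the all-ones vector, we get
$$\Delta(\xi)-\Delta(\mathbf 1-\xi)=\frac{\kappa}{\ell^2\sqrt m}(P_t-P_t')(2\xi-\mathbf 1).$$
The average of $\|(P_t-P'_t)(2\xi-\mathbf 1)\|^2$ over $\xi$ is $\|P_t-P_t'\|_F^2$. Hence some $\xi$ satisfies $\|\Delta(\xi)\|\ge\|P_t-P_t'\|_F/(2e\ell^2\sqrt m)$. Evaluating at $z_\xi/3$ and using $6e<17$ gives (2).

**Step 3. Counting.** Apply Lemma A.6 with $\rho=35\ell^2\varepsilon$. The assumption on $\varepsilon$ gives $75\rho\le\varepsilon^{1/3}/2$. We obtain at least $(2\varepsilon^{-1/3})^{m^2}$ matrices at pairwise Frobenius distance at least $\rho\sqrt m$.

Choose each $P_t$ freely among them. By (2), this gives at least $2\varepsilon^{-\ell m^2/3}$ targets at pairwise distance more than $2\varepsilon$. Each of the at most $2^{N_G}$ pruned networks approximates at most one of these targets. In expectation, at least half of the targets are approximated. Therefore $2^{N_G}\ge\varepsilon^{-\ell m^2/3}$, and $m\ge n/6$ finishes the proof. ∎

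Together, the two theorems answer the question of Section 3.

**Corollary 7 (Optimal width and weight count).** Let $L\ge4\ell$, $n\ge\max\{4,\ln L\}$ and $\varepsilon\le(100\ell)^{-3}$. The smallest width for which $G$ is $\varepsilon$-universal with probability at least $1/2$ is
$$\Theta\left(n\sqrt{1+\frac\ell L\ln\frac1\varepsilon}\right).$$
If moreover $L\le\ell\ln(1/\varepsilon)$, this network has $\Theta(\ell n^2\ln(1/\varepsilon))$ weights. No other choice of depth, widths or weight distribution improves that count by more than a constant factor. When also $\varepsilon\le1/n$, the same conclusions hold for $L\ge3\ell$.

*Proof.* The upper bounds follow from Theorem 3 with $\delta=1/2$. Conversely, Theorem 6 gives $M\ge n$, and then $LM^2\ge N_G\ge\ell n^2\log_2(1/\varepsilon)/108$. ∎

**Remark 8.** For $\ell=1$ and $L=2$ we have $N_G=2nM$. Theorem 6 then forces $M=\Omega(n\ln(1/\varepsilon))$, as Pensia et al. already showed. The hypothesis $L\ge3\ell$ in Theorem 3(a) therefore cannot be replaced by $L\ge2\ell$.

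## 7 Technical lemma: Sources and sinks

The next lemma gives each entry of a matrix its own independent subset-sum problem with about $dk^2$ terms. It uses only $O(k)$ neurons per row and per column in each layer. The parameter $a$ lets us work at the small scale needed in Step 4 of the proof of Theorem 3.

**Lemma 9 (Source–sink decomposition).** There is a constant $C_1\ge1$ with the following property. Let $d\ge3$, $k\ge2$ and $n,p\ge1$ be integers, and let $a\in(0,1]$ and $\eta,\beta\in(0,1/4]$. Suppose that
$$(d-2)k^2\ge C_1\ln\frac1\eta\qquad\text{and}\qquad M\ge C_1\left((n+p)k+\frac1a\Big(k+\ln\frac{(n+p)d}\beta\Big)\right).$$
Consider a ReLU network with $d$ layers, $n$ inputs, $p$ outputs, hidden width $M$, and independent weights uniform on $[-1,1]$. Then there exist

- a fixed subset of the weights, called the *skeleton*;
- an event $E$ determined by the skeleton, with $P(E)\ge1-\beta$;
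- finite sets $S_{uj}\ni0$, for $u\in[p]$ and $j\in[2n]$, determined by the weights;

such that on $E$:

(i) the network realizes every matrix $V$ with $V_{uj}\in a^2S_{uj}$ for all $u,j$;

(ii) given the skeleton, the sets $S_{uj}$ are independent, and each is $\eta$-dense with probability at least $1-\eta$.

*Proof.* In each hidden layer, fix four disjoint pools of $\lfloor M/4\rfloor$ neurons. Two are *source pools*, serving the types $j\in[n]$ and $j\in[2n]\setminus[n]$ respectively. Two are *sink pools*, serving the types $(u,+1)$ and $(u,-1)$ respectively, where $u\in[p]$. The skeleton consists of all weights except those going from a source pool to a sink pool. Every connection not explicitly kept below is pruned.

**Step 1. Sources.** In layers $q=1,\dots,d-2$, in this order, we select $k$ sources of each type $j$. Each will output $ag\tilde x_j$ for some *gain* $g\in[1/2,1]$.

In layer 1, for $j\in[n]$, a neuron of the appropriate pool is *eligible* for type $j$ if its weight from input $j$ lies in $[a/2,a]$. It is eligible for type $n+j$ if that weight lies in $[-a,-a/2]$. Each event has probability $a/4$. A selected neuron keeps only this incoming connection.

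In layer $q\ge2$, let $g_1,g_2$ be the gains of the first two sources of type $j$ in layer $q-1$. A neuron is eligible for type $j$ if its weights $w_1,w_2$ from these sources satisfy
$$g_1w_1,\ g_2w_2\in[1/4,1/2].$$
Each interval $[1/(4g_i),1/(2g_i)]$ lies in $(0,1]$ and has length at least $1/4$. So the probability is at least $1/64$. A selected neuron keeps these two incoming connections, and its gain is $g_1w_1+g_2w_2\in[1/2,1]$.

**Step 2. Sinks.** In layers $q=d-1,\dots,2$, in this order, we select $k$ sinks of each type $(u,s)$. In layer $d-1$, a neuron of the appropriate pool is eligible if its weight to output $u$ equals $sah$ with $h\in[1/2,1]$. This has probability $a/4$. A selected neuron keeps this outgoing connection and has gain $h$.

In layer $q\le d-2$, let $h_1,h_2$ be the gains of the first two sinks of type $(u,s)$ in layer $q+1$. A neuron is eligible if its weights $w_1,w_2$ to these sinks satisfy $h_1w_1,h_2w_2\in[1/4,1/2]$. Again the probability is at least $1/64$. A selected neuron keeps these two outgoing connections and has gain $h_1w_1+h_2w_2\in[1/2,1]$.

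Consider a sink of type $(u,s)$ and gain $h$. By backward induction, the products of the weights along its kept paths to output $u$ sum to $sah$. It has no kept path to any other output.

**Step 3. Batch selection.** Fix a pool, and condition on the weights examined earlier in its step. The eligibility events of distinct (neuron, type) pairs in this pool involve disjoint sets of unexamined weights. They are therefore independent, and each has probability at least $a/64$.

Apply Lemma A.2 with $N=n$ or $N=p$, with $\rho=a/64$, and with failure probability $\beta/(4d)$. For $C_1$ large enough, it assigns $k$ eligible neurons to each type, with no neuron used twice. We choose among the possible assignments by a fixed rule.

Let $E$ be the event that all these selections succeed. There are fewer than $4d$ of them, so $P(E)\ge1-\beta$. The event $E$, the selected neurons and their gains depend only on the skeleton.

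**Step 4. Crossing connections.** We may now keep any set of connections with positive weights from a source to a sink in the next layer. These do not affect the sources. All kept weights into sinks are positive, and they come from neurons with nonnegative outputs. So the ReLU of every sink acts as the identity, and the contributions of the crossing connections add linearly.

A crossing connection of weight $w>0$, from a source of type $j$ and gain $g$ to a sink of type $(u,s)$ and gain $h$, adds
$$a^2\,sghw\,\tilde x_j$$
to the pre-activation of output $u$. For each $u$, $j$ and $s$ there are exactly $K=(d-2)k^2$ such source–sink pairs.

Let $S_{uj}$ be the set of subset sums of the $2K$ numbers $sgh\,\sigma(w)$ associated with $(u,j)$, including the empty sum. Outside $E$, put $S_{uj}=\{0\}$. Distinct pairs $(u,j)$ use disjoint sets of connections, which proves (i).

Given the skeleton, the crossing weights are independent and uniform, and the factors $gh\in[1/4,1]$ are fixed. Lemma A.4 then proves (ii). ∎

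## 8 Related Work

Splitting an input into its positive and negative parts goes back, in this context, to Malach et al. (2020). Building a weight from logarithmically many random terms is due to Orseau et al. (2020) and Pensia et al. (2020). The latter also share the copies of an input among all outputs. Step 3 of Lemma 9 is a matching version of the batch sampling and sample recycling of Orseau et al.

The closest constructions are those of Burkholz et al. (2022) and Burkholz (2022). The first introduced the idea of spreading a subset sum over several layers along paths of controlled gain, allowing the output to be rescaled. Our ladders adapt this idea. Its width is linear in the number of terms per layer, while ours is the square root of that number. The second connects groups of copies in consecutive layers, but solves a separate subset-sum problem for each copy. This saves depth and keeps the width logarithmic. Recent work on quantized tickets (Kumar and Natale, 2026) also has a logarithmic width factor.

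Lyubarskii and Vershynin (2010) used Kashin representations for quantization that tolerates errors in the coefficients, and Merkulov et al. (2024) applied them to network weights. Achlioptas and McSherry (2007) exploited the small spectral norm of unbiased rounding errors. We are not aware of an earlier use of these tools for lottery tickets.

Ou and Bölcskei (2024) determined the metric entropy of deep ReLU networks with entrywise bounded weights. Those networks can have large spectral norms, so Theorem 6 needs a separate construction. Carrying the input and an accumulator through the layers, as we do there, is a standard device (see Daubechies et al., 2022).

## 9 Conclusion

With four random layers per target layer, a width factor of order $\sqrt{\log(\ell/\varepsilon)}$ is enough for pruning to reach every target, however wide. For $\varepsilon\le(100\ell)^{-3}$ and $n\ge\max\{4,\ln L\}$, we have determined the trade-off between width and depth up to constant factors for all $L\ge4\ell$.

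Three questions remain open. We do not know whether $\ell$ is needed inside the logarithm when $\varepsilon$ is constant. We do not know whether $n$ can be removed from the logarithm at depth $3\ell$. Finally, our upper bounds say nothing about $L<3\ell$, where the optimal width for deep targets is unknown.

## Appendix A. Technical Results

We use the standard fact that the unit sphere of $\mathbb R^n$ has an $r$-net with at most $(1+2/r)^n$ points.

**Lemma A.1 (Norm of a centered matrix).** Let $X$ have at most $p$ rows and at most $p$ columns, with independent centered entries in $[-1,1]$. Then $P(\|X\|>9\sqrt p)\le e^{-2p}$.

*Proof.* We have $\|X\|\le2\max u^\top Xv$, where $u$ and $v$ range over $\frac14$-nets of the two unit spheres. There are at most $81^p$ such pairs. For each, Hoeffding's inequality gives $P(u^\top Xv>4.5\sqrt p)\le e^{-10p}$. A union bound finishes the proof. ∎

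**Lemma A.2 (Assigning neurons to types).** Consider $N$ types and $Q$ neurons. Each (neuron, type) pair is eligible independently with probability at least $\rho\in(0,1]$. Let $k\ge1$ and $\beta\in(0,1)$, and suppose that
$$Q\ge16\left(Nk+\frac{k+\ln(4N/\beta)}\rho\right).$$
Then, with probability at least $1-\beta$, each type can be assigned $k$ eligible neurons, with no neuron used twice.

*Proof.* By Hall's theorem, it suffices that for every set of $t\ge1$ types, at least $tk$ neurons are eligible for some type in the set. The number of such neurons has mean at least
$$Q(1-e^{-\rho t})\ge\tfrac12Q\min\{1,\rho t\}\ge2tk .$$
By the Chernoff bound, a given set fails with probability at most $\exp(-Q\min\{1,\rho t\}/16)$. The sets with $\rho t\le1$ contribute at most $\sum_{t\ge1}N^t(\beta/4N)^t\le\beta/3$. The others contribute at most $2^Ne^{-Q/16}\le\beta/4$. ∎

**Theorem A.3 (Lueker, 1998, Corollary 2.5, as stated by Pensia et al., 2020).** There is a constant $C_0$ such that the following holds for $\gamma\in(0,1)$ and $m\ge C_0\ln(2/\gamma)$. If $X_1,\dots,X_m$ are independent and uniform on $[-1,1]$, then with probability at least $1-\gamma$ every $z\in[-1/2,1/2]$ is within $\gamma$ of a subset sum of the $X_i$.

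**Lemma A.4 (Subset sums with unequal gains).** There is a constant $C_3$ with the following property. Let $\eta\in(0,1/4]$ and $K\ge C_3\ln(1/\eta)$. For $t\in[K]$, fix $c_t,c'_t\in[1/4,1]$, and let all $w_t,w'_t$ be independent and uniform on $[-1,1]$. Then, with probability at least $1-\eta$, the subset sums of the $2K$ numbers $c_t\sigma(w_t)$ and $-c_t'\sigma(w_t')$ form an $\eta$-dense set.

*Proof.* It suffices to use subset sums of the independent variables $X_t=c_t\sigma(w_t)-c'_t\sigma(w'_t)$. On the event $w_t'\le0$, which has probability $1/2$, the conditional density of $X_t$ on $(0,1/4]$ is $1/(2c_t)\ge1/2$. The negative side is similar. So the law of $X_t$ is a mixture that gives weight $1/8$ to the uniform law on $[-1/4,1/4]$.

Generate each $X_t$ by first drawing its mixture component. Except with probability $e^{-K/64}$, at least $K/16$ of them come from the uniform component. Condition on the components, and form 8 disjoint groups of $\lfloor K/128\rfloor$ uniform variables.

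Apply Theorem A.3 to each group, rescaled by 4, with $\gamma=\eta/16$. Except with probability $\eta/2$, every group approximates every point of $[-1/8,1/8]$ within $\eta/64$. To approximate $z\in[-1,1]$, approximate $z/8$ in each group and add the results. The total failure probability is at most $\eta/2+e^{-K/64}\le\eta$ when $C_3$ is large enough. ∎

**Lemma A.5 (Nonnegative Kashin representation).** There is an integer $C_2\ge800$ with the following property. Let $p=C_2n$, and fix $T\subseteq[p]$ with $|T|\ge p/2$. Let $B\in\mathbb R^{n\times p}$ have independent entries uniform on $[-1,1]$. Then, with probability at least $1-e^{-p/200}$, we have $\|B\|\le9\sqrt p$, and every $y$ with $\|y\|\le1$ equals $Bv$ for some $v\in[0,400/p]^p$ supported on $T$.

*Proof.* Let $b_u$ be the columns of $B$. The compact convex set $\mathcal K=\{\sum_{u\in T}v_ub_u:0\le v_u\le1\}$ has support function
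$$H(z)=\sum_{u\in T}\sigma(\langle b_u,z\rangle).$$
It suffices to show that $H(z)\ge p/400$ for all unit vectors $z$, since $\mathcal K$ then contains the ball of radius $p/400$.

Fix a unit vector $z$. The variable $X=\langle b_u,z\rangle$ is symmetric, with $\mathbb EX^2=1/3$ and $\mathbb EX^4\le1/3$. The Paley–Zygmund inequality gives $P(X^2\ge1/12)\ge3/16$, so $P(X\ge1/4)\ge3/32$. By the Chernoff bound, except with probability $e^{-3p/512}$, at least $3p/128$ terms of $H(z)$ are at least $1/4$. In that case $H(z)\ge3p/512\ge p/200$.

Take a union bound over a $\frac1{3600}$-net of the sphere, and apply Lemma A.1. Except with probability
$$7201^ne^{-3p/512}+e^{-2p},$$
we have $H\ge p/200$ on the net and $\|B\|\le9\sqrt p$. Since $3/512>1/200$, this probability is at most $e^{-p/200}$ when $C_2$ is large enough. Finally,
$$|H(z)-H(z')|\le\sqrt p\,\|B\|\,\|z-z'\|\le9p\,\|z-z'\|.$$
Hence $H\ge p/200-9p/3600=p/400$ on the whole sphere. ∎

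**Lemma A.6 (Packing the spectral ball).** For $m\ge1$ and $\rho>0$, there are at least $(75\rho)^{-m^2}$ matrices in $\mathbb R^{m\times m}$ with spectral norm at most $1/2$ and pairwise Frobenius distance at least $\rho\sqrt m$.

*Proof.* By Lemma A.1, the set $\{P:\|P\|\le1/2\}$ contains at least half of the cube of matrices with entries bounded by $1/(18\sqrt m)$. Its volume is therefore at least $\frac12(9\sqrt m)^{-m^2}$.

A Euclidean ball of radius $\rho\sqrt m$ in dimension $m^2$ has volume at most $(\sqrt{2\pi e}\,\rho/\sqrt m)^{m^2}$. The balls of this radius around a maximal separated subset cover the set. Comparing volumes and using $18\sqrt{2\pi e}<75$ gives the claim. ∎
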